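\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\ta}{\theta}
\newcommand{\vp}{\varphi}
\newcommand{\hvp}{\hat\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\hold}{\mathcal{D}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[Shape derivatives without invertibility or strong differentiability]{A Lagrangian framework for shape derivatives without invertibility or strong differentiability}
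\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q10, 49Q12, 35Q93, 58K05}
\keywords{shape optimization; Lagrangian methods; degenerate states; H\"older data; Sard's theorem}

\begin{document}

\begin{abstract}
Laurain, Lopes and Nakasato derived the Lagrangian formula for shape derivatives when the state operator is of class $\C^1$ and its linearization is an isomorphism. We replace these two assumptions by sharp conditions. For an arbitrary linearization, it is enough that the data, the state and the adjoint be H\"older continuous in the deformation parameter with an exponent larger than $1/3$. The known H\"older criterion stops at $1/2$, and the formula fails at $1/3$. For a Fredholm linearization with a kernel of dimension at most $k$, no continuity of the state is needed, provided the cost is continuous, adjoint states exist, and the data are $\C^k$ in the state and weakly $\C^1$ in the parameter. The order $k$ is optimal. We apply the result to degenerate solutions of semilinear equations, to energies without ellipticity, and to equations with H\"older coefficients.
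\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A typical shape functional depends on the domain through the solution of a boundary value problem, called the state. Once the perturbed domains $\Om_s$ are transported to a reference domain, the state solves an equation $\A(s,u^s)=0$ in a fixed Banach space, and the cost takes the form $\B(s,u^s)$. The rule of C\'ea \cite{Cea} is to form the Lagrangian $\G$, to insert the state and the adjoint state, and to differentiate only the explicit dependence on $s$. We ask when this rule gives the derivative of the cost.

Several sufficient conditions are known. The material derivative method \cite{HP,SZ} differentiates the state. The minimax approach \cite{DZ} needs a saddle point, and \cite{BFL} treats minima of convex energies. The rearrangement method of Ito, Kunisch and Peichl \cite{IKP} rests on the estimate $\|u^s-u^0\|=o(s^{1/2})$. The averaged adjoint method of Sturm \cite{St15}, see also \cite{DS,LS}, needs a solution of an auxiliary equation and a limit involving it. The last two techniques are combined in \cite{St20} to differentiate the smallest cost over a set of non-unique states. In finite dimension, Bolte, Pauwels and Traor\'e \cite{BPT} recently showed that the adjoint formula gives a generalized derivative of the optimal value, for problems that are definable in an o-minimal structure and satisfy a qualification condition.

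Our starting point is the criterion of Laurain, Lopes and Nakasato \cite[Theorem 1]{LLN}: the rule is correct if $\A$ is of class $\C^1$ in $(s,u)$, the linearized operator is an isomorphism, and $\B$ is differentiable at the unperturbed state. The first hypothesis excludes rough data, and those authors propose to look for a version based on weak differentiability. The second excludes bifurcation points, non-isolated solutions, and equations that lose ellipticity.

The main result of this paper, Theorem \ref{thm1}, removes both hypotheses. It covers two situations. In the first, the linearized operator need not be injective or have closed range, and $\A$ need not be differentiable in $s$ in any sense. We ask for H\"older continuity in $s$ with an exponent $\alpha>1/3$, and for a Lagrangian whose second derivative in the state is Lipschitz. The derivative of the cost is then the limit, in the sense of distributions, of the central differences of the Lagrangian with frozen state and adjoint. It is given by C\'ea's expression whenever that expression exists and is integrable. In the second situation the linearized operator is Fredholm, and the data are $\C^k$ in the state and weakly $\C^1$ in $s$. If the kernel has dimension at most $k$, the states may be selected in an arbitrary way, as long as the cost is continuous and adjoint states exist. Kernels of any finite dimension are allowed if the state is H\"older continuous with exponent $1/k$. Moreover, the material derivative equation is solvable for almost every $s$.

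These conditions are sharp. The formula fails for $\alpha=1/3$, even when the linearized operator is the identity. For a Fredholm operator with kernel of dimension $n$ and an $\alpha$-H\"older state, the exact requirement on the integer $k\ge1$ is $k\ge\min\{n,1/\alpha\}$. The theorem of \cite{LLN} corresponds to $k=1$ and $n=0$, where the existence of states and adjoint states is automatic. In degenerate problems their existence can fail, and it is a hypothesis of our theorem.

The proofs borrow several ideas. The cancellation behind the exponent $1/3$ is that of the trapezoidal rule. It is used for error estimation by Becker and Rannacher \cite{BR} and for symmetric stochastic integrals by Errami and Russo \cite{ER}, and the same exponent governs energy conservation for the Euler equations \cite{CET}. In the Fredholm case we prove a parametric and constrained form of the theorem of Morse \cite{Morse} on critical values. We use the polynomial approximation method of Yomdin \cite{Yom} and the reduction to finite dimension of \cite{FKNSS,Poh,Smale}. The counterexamples are in the spirit of Whitney \cite{Wh35} and Kupka \cite{Kupka}.

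Section \ref{sec:lagrangian} contains the setting, the main theorem and its proof. Section \ref{sec:examples} applies it to three boundary value problems. Section \ref{sec:sharp} shows that the assumptions are optimal, and Section \ref{sec:comparison} relates them to those of other methods. The result on critical values is proved in the Appendix.

\section{Abstract Lagrangian framework for degenerate and rough problems}\label{sec:lagrangian}

\subsection{Notations and a preliminary result}

Throughout, $I=[0,s_1]$ with $s_1>0$, and $E,F$ are real Banach spaces with $F$ reflexive. Duality pairings are written $\langle\cdot,\cdot\rangle$. The adjoint of $A\in\mathcal L(E,F^*)$ is regarded as an element $A^*$ of $\mathcal L(F,E^*)$. The operator $A$ is \emph{Fredholm} if its kernel has finite dimension and its range is closed with finite codimension. In that case $A^*$ is Fredholm too, so a bounded sequence $(p_i)$ for which $(A^*p_i)$ converges has a convergent subsequence. For matrices we write $S:S'=\sum S_{il}S'_{il}$, and $I_d$ is the identity. For vectors, $[a\otimes b]_{il}=a_ib_l$.

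A subset of $\R$ is \emph{null} if its outer Lebesgue measure is zero. The symbol $I_0$ always denotes a subset of $I$ with countable complement.

\begin{definition}\label{def:sard}
Let $j:I\to\R$ and $\lambda:I_0\to\R$, and put $j_r(s):=j(s)-rs$ for $r\in\R$. The pair $(j,\lambda)$ has the \emph{Sard property} if $X$ and $j_r(X)$ are null whenever $r\in\R$ and $X\subset I_0$ satisfy
\begin{equation}\label{eq:bad}
\lambda<r\ \text{ on }X,\qquad j_r\ \text{ is nondecreasing on }X.
\end{equation}
\end{definition}

The next lemma combines the argument of Zygmund's monotonicity criterion \cite[Chapter VI]{Saks} with the Vitali--Carath\'eodory theorem. The function $\lambda$ is not assumed to be measurable.

\begin{lemma}\label{lem:real}
Let $j$ be continuous, and let $(j,\lambda)$ and $(-j,-\lambda)$ have the Sard property. If $|\lambda|\le\rho$ on $I_0$ for an integrable function $\rho:I\to\R$, then $j$ is absolutely continuous and $j'=\lambda$ almost everywhere.
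\end{lemma}

\begin{proof}
Below, $r$ is a rational number and $O$ is an open interval with rational endpoints. Fix $a<b$ in $I$ and $\ep>0$. By the Vitali--Carath\'eodory theorem \cite[Theorem 2.25]{Rudin} there is a lower semicontinuous $\tilde\rho:[a,b]\to(-\infty,\infty]$ with $\tilde\rho>\rho$ and $\int_a^b\tilde\rho\le\int_a^b\rho+\ep$. The function $\chi(s):=j(s)-\int_a^s\tilde\rho$ is continuous.

Suppose that $\chi(b)>\chi(a)$. For each $y\in(\chi(a),\chi(b))$ take the first point of $[a,b]$ at which $\chi=y$, and let $X$ be the set of those points that lie in $I_0$. Then $\chi$ is increasing on $X$, and $\chi(X)$ is not null. For each pair $(r,O)$ such that $\tilde\rho>r$ on $O\cap[a,b]$, let $X_{r,O}:=\{s\in X\cap O:\lambda(s)<r\}$. These countably many sets cover $X$, and
\[
0<\chi(t)-\chi(s)\le j_r(t)-j_r(s)\qquad\text{for } s<t\text{ in }X_{r,O}.
\]
Hence $X_{r,O}$ satisfies \eqref{eq:bad}. So $j_r(X_{r,O})$ is null, and so is its Lipschitz image $\chi(X_{r,O})$. This contradiction shows that $j(b)-j(a)\le\int_a^b\rho+\ep$. The same argument applies to $-j$. Thus $|j(b)-j(a)|\le\int_a^b\rho$, and $j$ is absolutely continuous.

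Now let $s\in I_0$ be a point of differentiability with $j'(s)>\lambda(s)$. There is a pair $(r,O)$ such that $s\in O$, $\lambda(s)<r$, and $j_r(t)\ge j_r(s)$ for all $t\in O\cap I$ with $t>s$. For a fixed pair, the set of all $s$ with these three properties satisfies \eqref{eq:bad}, and is therefore null. Thus $j'\le\lambda$ almost everywhere. The reverse inequality follows from $(-j,-\lambda)$.
\end{proof}

\subsection{Tools from shape calculus}\label{sec:tools}

Let $\hold\subset\R^d$ be open and bounded, and let $\Om$ be an open set compactly contained in $\hold$. Let $(T_s)_{s\in\R}$ be the flow of a vector field $\ta\in\C^{0,1}_c(\hold,\R^d)$, and put $\Om_s:=T_s(\Om)$. The Eulerian derivative of a shape functional $J$ in the direction $\ta$ is
\[
dJ(\Om)(\ta):=\lim_{s\searrow0}\frac{J(\Om_s)-J(\Om)}{s}.
\]
We set $\xi(s):=\det DT_s$ and, for a matrix $Q$, $\M(s,Q):=\xi(s)DT_s^{-1}QDT_s^{-\transp}$. The following facts are standard \cite{DZ,HP}.

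\begin{lemma}\label{lem:flow}
Let $\ta\in\C^1_c(\hold,\R^d)$. Then $DT_s$, $DT_s^{-1}$ and $\xi(s)$ are $\C^1$ functions of $s$ for the uniform norm, with derivatives $D\ta$, $-D\ta$ and $\divv\ta$ at $s=0$. If $v\in W_0^{1,q}(\hold)$ with $1<q<\infty$, then $s\mapsto v\circ T_s^{-1}$ is continuous in $W^{1,q}_0(\hold)$ and of class $\C^1$ in $L^q(\hold)$, with derivative $-\ta\cdot\nabla(v\circ T_s^{-1})$.
\end{lemma}

\subsection{The abstract framework and the main result}\label{sec:main}

As in \cite{LLN}, the state equation and the cost on $\Om_s$ are pulled back to $\Om$. This gives maps $\A:I\times E\to F^*$ and $\B:I\times E\to\R$, and the Lagrangian
\[
\G(s,\vp,\psi):=\langle\A(s,\vp),\psi\rangle+\B(s,\vp).
\]
A \emph{family of states} is any choice of $u^s\in E$ with $\A(s,u^s)=0$ for all $s\in I$. The state equation may have other solutions. We suppose that the shape functional is given by
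\[
j(s):=J(\Om_s)=\B(s,u^s).
\]
Put $A_s:=\partial_\vp\A(s,u^s)$ and $B_s:=\partial_\vp\B(s,u^s)$. An \emph{adjoint state} at $s$ is any solution $p^s\in F$ of
\begin{equation}\label{eq:adj}
A_s^*p^s=-B_s.
\end{equation}
When the following derivative of a real function of one variable exists, we write
\[
\lambda(s):=\partial_s\G(s,u^s,p^s)=\frac{d}{dt}\G(t,u^s,p^s)\Big|_{t=s}.
\]
We work under either of two assumptions. In both, $U\subset E$ is an open convex set containing all the $u^s$.

\begin{assumption}[H\"older case]\label{ass:H}
The maps $\A,\B$ are continuous on $I\times U$ and of class $\C^1$ in $\vp$. There are adjoint states $(p^s)_{s\in I}$ such that each $\G(s,\cdot,p^s)$ is of class $\C^2$ on $U$. There are $\alpha\in(1/3,1]$ and $C>0$ such that, for all $s,t\in I$ and $\vp,\hvp\in U$,
\begin{align}
\|u^s-u^t\|+\|p^s-p^t\|&\le C|s-t|^\alpha,\tag{H1}\label{H1}\\
\|\partial_\vp\A(s,\vp)-\partial_\vp\A(t,\hvp)\|+\|\partial^2_\vp\G(s,\vp,p^s)-\partial^2_\vp\G(t,\hvp,p^t)\|&\le C\big(|s-t|^\alpha+\|\vp-\hvp\|\big).\tag{H2}\label{H2}
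\end{align}
\end{assumption}

\begin{assumption}[Fredholm case]\label{ass:F}
There is $k\in\{1,2,\dots\}\cup\{\infty\}$ such that:
\begin{itemize}
\item[(F1)] $\A$, $\B$ and their Fr\'echet derivatives in $\vp$ up to order $k$ exist and are continuous on $I\times U$;
\item[(F2)] for each fixed $\psi\in F$, the derivative $\partial_s\G(\cdot,\cdot,\psi)$ exists and is continuous on $I\times U$;
\item[(F3)] the set $\{u^s:s\in I\}$ is separable and every $A_s$ is Fredholm;
\item[(F4)] either $\dim\ker A_s\le k$ for all $s\in I$, or $k<\infty$ and $s\mapsto u^s$ is H\"older continuous with exponent $1/k$.
\end{itemize}
\end{assumption}

The separability in (F3) holds if $E$ is separable or if $s\mapsto u^s$ is continuous. For $k=\infty$, condition (F4) is void.

Condition (F2) is a weak differentiability condition. Taking $\psi=0$ shows that $\partial_s\B$ exists and is continuous. By the Banach--Steinhaus theorem, the difference quotients of $\A$ in $s$ then converge weakly to an element $\partial_s\A(s,\vp)\in F^*$. By the same theorem $\partial_s\A$ is bounded along convergent sequences in $I\times U$, hence locally bounded. It follows that $\A$ is locally Lipschitz and that $\partial_s\G$ is continuous on $I\times U\times F$. We write $L_s:=\partial_s\A(s,u^s)$.

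The Fredholm case relies on the next statement, which is proved in the Appendix.

\begin{proposition}\label{prop:sard}
Let Assumption \ref{ass:F} hold, let $X\subset I$, and let an adjoint state $p^s$ be given for each $s\in X$. If $\lambda<0$ on $X$ and $j$ is nondecreasing on $X$, then $X$ and $j(X)$ are null.
\end{proposition}

We now state the main result. Under Assumption \ref{ass:H}, $p^s$ denotes the adjoint state of that assumption, and $j$ is automatically continuous. Under Assumption \ref{ass:F}, $\lambda(s)$ exists as soon as $p^s$ does.

\begin{theorem}\label{thm1}
Let $(u^s)_{s\in I}$ be a family of states.
\begin{itemize}
\item[(i)] Let Assumption \ref{ass:H} or Assumption \ref{ass:F} hold. Suppose that $j$ is continuous and that $p^s$ and $\lambda(s)$ exist for all $s\in I_0$. If $|\lambda|$ has an integrable majorant, then $j$ is absolutely continuous and
\begin{equation}\label{eq:int}
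J(\Om_b)-J(\Om_a)=\int_a^b\partial_s\G(s,u^s,p^s)\,ds\qquad\text{for }0\le a<b\le s_1.
\end{equation}
If $\lambda(s)$ has a finite limit as $s\searrow0$ in $I_0$, then the Eulerian derivative exists and
\begin{equation}\label{eq:lim}
dJ(\Om)(\ta)=\lim_{s\searrow0}\partial_s\G(s,u^s,p^s).
\end{equation}
\item[(ii)] Under Assumption \ref{ass:H} alone, for $0<a<b<s_1$,
\begin{equation}\label{eq:sym}
J(\Om_b)-J(\Om_a)=\lim_{h\searrow0}\int_a^b\frac{\G(s+h,u^s,p^s)-\G(s-h,u^s,p^s)}{2h}\,ds.
\end{equation}
\item[(iii)] Under Assumption \ref{ass:F} alone, the material derivative equation
\begin{equation}\label{eq:mat}
A_s\dot u=-L_s
\end{equation}
has a solution $\dot u\in E$ for almost every $s\in I$.
\item[(iv)] Let Assumption \ref{ass:F} hold. Suppose that $j$ is continuous, that $u^s\to u^0$ as $s\searrow0$, and that there is a bounded family of adjoint states $(p^s)_{s\in I_0}$. Then \eqref{eq:adj} is solvable at $s=0$, and
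\begin{equation}\label{eq:dJ}
dJ(\Om)(\ta)=\partial_s\G(0,u^0,p)=\langle L_0,p\rangle+\partial_s\B(0,u^0)
\end{equation}
in each of the following cases: $p^s\rightharpoonup p$ as $s\searrow0$; or \eqref{eq:mat} is solvable at $s=0$ and $p$ is any adjoint state at $0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a symmetric expansion.} Let Assumption \ref{ass:H} hold. For $s,t\in I$ put $w:=u^s-u^t$, $q:=p^s-p^t$ and $R(t,s):=\G(t,u^s,p^s)-j(t)$. We have
\[
R(t,s)=\G(t,u^s,p^t)-\G(t,u^t,p^t)+\langle\A(t,u^s)-\A(t,u^t),q\rangle.
\]
Since $\partial_\vp\G(t,u^t,p^t)=0$ by \eqref{eq:adj}, Taylor's formula gives
\begin{equation}\label{eq:R}
R(t,s)=\int_0^1(1-\eta)\,\partial_\vp^2\G(t,u^t+\eta w,p^t)(w,w)\,d\eta+\int_0^1\langle\partial_\vp\A(t,u^t+\eta w)w,q\rangle\,d\eta.
\end{equation}
Exchanging $s$ and $t$ changes the signs of both $w$ and $q$. Hence $R(s,t)$ is given by the same expression, with the derivatives evaluated at $(s,u^s-\eta w,p^s)$. By \eqref{H1} and \eqref{H2}, $|R(t,s)-R(s,t)|\le C'|t-s|^{3\alpha}$ with $C'>0$ independent of $s,t$. Introduce
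\[
V(t,s):=\G(t,u^s,p^s)-\G(s,u^s,p^s)=j(t)-j(s)+R(t,s).
\]
We obtain
\begin{equation}\label{eq:trap}
\big|V(t,s)-V(s,t)-2\big(j(t)-j(s)\big)\big|\le C'|t-s|^{3\alpha}.
\end{equation}

\emph{Step 2: proof of (i).} We check that $(j,\lambda)$ has the Sard property. Let $r$ and $X$ satisfy \eqref{eq:bad}. Under Assumption \ref{ass:F}, it suffices to apply Proposition \ref{prop:sard} with $\B-rs$ in place of $\B$. Under Assumption \ref{ass:H}, $X$ is the union of the sets
\[
X_i:=\Big\{s\in X:\ \frac{V(t,s)}{t-s}\le r-\frac1i\ \text{ for all }t\in I\text{ with }0<|t-s|\le\frac1i\Big\},\qquad i=1,2,\dots
\]
If $s<t$ both belong to $X_i$ and $t-s\le1/i$, then \eqref{eq:bad} and \eqref{eq:trap} give
\[
2r(t-s)\le2\big(j(t)-j(s)\big)\le2\Big(r-\frac1i\Big)(t-s)+C'(t-s)^{3\alpha}.
\]
Thus $(t-s)^{3\alpha-1}\ge2/(iC')$. Since $3\alpha>1$, each $X_i$ is finite. So $X$ and $j_r(X)$ are countable.

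Replacing $(\A,\B)$ by $(-\A,-\B)$ shows that $(-j,-\lambda)$ has the Sard property as well. Lemma \ref{lem:real} now gives the absolute continuity and \eqref{eq:int}. If $\lambda$ has a finite limit at $0$, it is bounded near $0$. Then \eqref{eq:int} holds for $a=0$ and small $b$, and \eqref{eq:lim} follows on dividing by $b$.

\emph{Step 3: proof of (ii).} The numerator in \eqref{eq:sym} equals $V(s+h,s)-V(s-h,s)$. The function $V$ is continuous on $I\times I$ and vanishes on the diagonal, so
\[
\int_a^bV(s-h,s)\,ds=\int_{a-h}^{b-h}V(s,s+h)\,ds=\int_a^bV(s,s+h)\,ds+o(h).
\]
By \eqref{eq:trap}, the integral in \eqref{eq:sym} equals $h^{-1}\int_a^b(j(s+h)-j(s))\,ds+o(1)$. This tends to $j(b)-j(a)$.

\emph{Step 4: proof of (iii).} Let $X$ be the set of $s$ for which \eqref{eq:mat} has no solution. The range of $A_s$ is closed and $F$ is reflexive. So for $s\in X$ the Hahn--Banach theorem gives $q^s\in F$ with $A_s^*q^s=0$ and $\langle L_s,q^s\rangle=-1$. The pair $(\A,0)$ satisfies Assumption \ref{ass:F}. For this pair the $q^s$ are adjoint states, with $j=0$ and $\lambda=-1$ on $X$. By Proposition \ref{prop:sard}, $X$ is null.

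\emph{Step 5: proof of (iv).} Let $t_i\searrow0$ in $I_0$. By (F1),
\[
A_0^*p^{t_i}=-B_{t_i}+(A_0-A_{t_i})^*p^{t_i}\to-B_0\quad\text{in }E^*.
\]
As $A_0$ is Fredholm, a subsequence of $(p^{t_i})$ converges in norm to an adjoint state $\hat p$ at $0$. Along it, $\lambda(t_i)\to\partial_s\G(0,u^0,\hat p)$. In the first case $\hat p=p$. In the second case
\[
\langle L_0,\hat p-p\rangle=-\langle A_0^*(\hat p-p),\dot u\rangle=0.
\]
In both cases the limit is $\partial_s\G(0,u^0,p)$, whatever the sequence. Now \eqref{eq:dJ} follows from \eqref{eq:lim}.
\end{proof}

When the linearization is invertible, the hypotheses on states and adjoint states follow from those on the data.

\begin{corollary}\label{cor:iso}
Let $\A(0,u)=0$ and let $A_0=\partial_\vp\A(0,u)$ be an isomorphism. In each of the following cases there is $s_0>0$ such that, for $s\in[0,s_0]$, the state equation has exactly one solution $u^s$ near $u$, with a unique adjoint state $p^s$.
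\begin{itemize}
\item[(a)] The pair $(\A,0)$ satisfies {\rm(F1)} with $k=1$ and {\rm(F2)} near $(0,u)$, and $\B$ is differentiable at $(0,u)$. Then \eqref{eq:dJ} holds with $p=p^0$, and $(u^s-u)/s\rightharpoonup-A_0^{-1}L_0$. This convergence is strong if and only if $\A(\cdot,u)$ is differentiable in norm at $0$.
\item[(b)] Near $(0,u)$, the maps $\partial^i_\vp\A$ and $\partial^i_\vp\B$, $0\le i\le2$, are uniformly Lipschitz in $\vp$ and uniformly H\"older continuous in $s$ with exponent $\alpha>1/3$. Then Assumption \ref{ass:H} holds on $[0,s_0]$.
\end{itemize}
\end{corollary}

\begin{proof}
For small $s$, the map $\vp\mapsto\vp-A_0^{-1}\A(s,\vp)$ is a contraction with ratio $1/2$ of a fixed small closed ball around $u$. Its fixed point $u^s$ satisfies
\begin{equation}\label{eq:contr}
\|u^s-u^t\|\le2\|A_0^{-1}\|\,\|\A(s,u^t)-\A(t,u^t)\|,
\end{equation}
and the operators $A_s$ are uniformly invertible. In case (b), \eqref{eq:contr} and $p^s=-(A_s^*)^{-1}B_s$ give \eqref{H1}, and then \eqref{H2} is immediate.

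In case (a), \eqref{eq:contr} shows that $s\mapsto u^s$ is Lipschitz. We replace $\B$ by its affine approximation at $(0,u)$, and for $s>0$ the adjoint state is understood with respect to this approximation. This changes $j(s)$ by $o(s)$ only. Now Assumption \ref{ass:F} holds with $k=1$ and $p^s\to p^0$, so Theorem \ref{thm1}(iv) gives \eqref{eq:dJ}. Finally, $0=\A(s,u)+A_0(u^s-u)+o(s)$. Hence $(u^s-u)/s+A_0^{-1}\A(s,u)/s\to0$ in norm, which proves the remaining claims.
\end{proof}

\begin{remark}
Case (a) contains \cite[Theorem 1]{LLN}, where $\A$ is of class $\C^1$ and the branch is then $\C^1$ by the usual implicit function theorem. We claim no novelty for (a), which is close to known results on weak derivatives of implicit functions \cite{SZ,Wach}. Theorem \ref{thm1} shows that data of class $\C^1$ already allow a one-dimensional kernel.
\end{remark}

\begin{remark}
The continuity of $j$ is necessary for \eqref{eq:int}, since a selection may jump between branches with different costs. The existence of states cannot be a conclusion in the degenerate case, as $\A(s,\vp)=\vp^2+s$ shows. Part (iii) asserts that \eqref{eq:mat} is solvable. It does not assert that $s\mapsto u^s$ is differentiable, and this map may be discontinuous everywhere.
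\end{remark}

\section{Boundary value problems}\label{sec:examples}

In this section $\ta\in\C^1_c(\hold,\R^d)$, and functions with zero boundary values are extended by zero to $\hold$. We denote by $u_s,p_s$ the state and the adjoint state on $\Om_s$, so that $u^s=u_s\circ T_s$ and $p^s=p_s\circ T_s$. We omit the index at $s=0$. The results are given in the tensor form of \cite{LLN,LS}. Since $T_{s+h}=T_h\circ T_s$, the number $\G(s+h,u^s,p^s)$ is the Lagrangian built on the reference domain $\Om_s$, evaluated at $(h,u_s,p_s)$. It is therefore enough to compute derivatives at $s=0$.

\subsection{Semilinear equations with degenerate solutions}\label{sec:semi}

Let $\Om$ be a domain of class $\C^1$, let $2\le d<q<\infty$ and $f\in L^q(\hold)$. Let $G,\F\in\C^\infty(\R)$ and $g:=G'$. We impose no growth, sign or monotonicity condition. For each $s\in I$, let $u_s\in W_0^{1,q}(\Om_s)$ be any weak solution of
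\begin{equation}\label{eq:semi}
-\Delta u_s+g(u_s)=f\quad\text{in }\Om_s.
\end{equation}
We consider the cost functionals
\[
J_1(\Om):=\int_\Om\frac12|\nabla u|^2+G(u)-fu,\qquad J_2(\Om):=\int_\Om\F(u).
\]
Take $E=W_0^{1,q}(\Om)$ and $F=W_0^{1,q'}(\Om)$ with $1/q+1/q'=1$. The pullback gives
\begin{align*}
\langle\A(s,\vp),\psi\rangle&=\int_\Om\M(s,I_d)\nabla\vp\cdot\nabla\psi+\xi(s)g(\vp)\psi-\int_\hold f\,\psi\circ T_s^{-1},\\
\B_1(s,\vp)&=\int_\Om\frac12\M(s,I_d)\nabla\vp\cdot\nabla\vp+\xi(s)G(\vp)-\int_\hold f\,\vp\circ T_s^{-1},\qquad
\B_2(s,\vp)=\int_\Om\xi(s)\F(\vp).
\end{align*}
The space $E$ is separable and embeds in $\C(\overline\Om)$, where composition with a smooth function is a smooth map. Together with Lemma \ref{lem:flow}, this gives (F1) with $k=\infty$ and (F2). Up to the pullback, $A_s$ is the operator $-\Delta+g'(u_s):W_0^{1,q}(\Om_s)\to W^{-1,q}(\Om_s)$. On a bounded $\C^1$ domain, $-\Delta$ is an isomorphism between these spaces \cite{JK}. The second term is compact, so $A_s$ is Fredholm. Thus Assumption \ref{ass:F} holds for every choice of solutions. In particular, \eqref{eq:mat} is solvable for almost every $s$.

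\begin{proposition}\label{prop:semi}
{\rm(a)} Suppose that $\sup_s\|u_s\|_{L^\infty}<\infty$ and that $s\mapsto J_1(\Om_s)$ is continuous. Then this function is Lipschitz. If moreover $u^s\to u$ in $H^1_0(\Om)$ as $s\searrow0$, then
\[
dJ_1(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta,\qquad S_0=f\nabla u,\quad S_1=\Big[\frac12|\nabla u|^2+G(u)\Big]I_d-\nabla u\otimes\nabla u.
\]
In particular, this formula holds along every branch $s\mapsto u^s$ that is continuous in $E$.

{\rm(b)} Suppose that $s\mapsto u^s$ is continuous in $E$, and that for $s\in I_0$ the equation $-\Delta p_s+g'(u_s)p_s=-\F'(u_s)$ has solutions $p_s\in W_0^{1,q'}(\Om_s)$ with $p^s\rightharpoonup p$ in $F$ as $s\searrow0$. Then $dJ_2(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta$ with
\[
S_0=f\nabla p,\qquad S_1=\big[\nabla u\cdot\nabla p+g(u)p+\F(u)\big]I_d-\nabla u\otimes\nabla p-\nabla p\otimes\nabla u.
\]
\end{proposition}

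\begin{proof}
By Lemma \ref{lem:flow}, the two integrals are the values of $\partial_s\G$ at $(0,u,0)$ and at $(0,u,p)$, respectively.

For (a), we have $E\subset F$ and $\langle\partial_\vp\B_1(s,u^s),\hvp\rangle=\langle\A(s,u^s),\hvp\rangle=0$. So $p^s=0$ is an adjoint state, and
\[
\lambda(s)=\int_\Om\frac12\partial_s\M(s,I_d)\nabla u^s\cdot\nabla u^s+\xi'(s)G(u^s)+\int_\hold f\,\ta\cdot\nabla(u^s\circ T_s^{-1}).
\]
Testing \eqref{eq:semi} with $u_s$ shows that $\|\nabla u_s\|_{L^2}$ is bounded, hence $\lambda$ is bounded. If $u^s\to u$ in $H_0^1(\Om)$, then $\lambda(s)\to\lambda(0)$. We conclude by Theorem \ref{thm1}(i).

For (b), weak convergence implies that $p^s$ is bounded for small $s$. Theorem \ref{thm1}(iv) then applies on a shorter interval.
\end{proof}

The solutions in Proposition \ref{prop:semi} need not be isolated, nondegenerate or minimizing, and no rate of convergence of $u^s$ is required.

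\subsection{Energies without ellipticity}\label{sec:nonell}

Let $\Om$ be any open set compactly contained in $\hold$, and let $f\in L^{3/2}(\hold,\R^N)$. Let $W\in\C^3(\R^{N\times d})$ have bounded third derivatives. No convexity of any kind is assumed, so the linearized operator is in general not Fredholm. Let $u_s\in W_0^{1,3}(\Om_s,\R^N)$ be weak solutions of $-\divv DW(Du_s)=f$, and let
\[
J(\Om):=\int_\Om W(Du)-f\cdot u.
\]

\begin{proposition}\label{prop:nonell}
If $s\mapsto u^s\in W_0^{1,3}(\Om,\R^N)$ is H\"older continuous with exponent $\alpha>1/3$, then $s\mapsto J(\Om_s)$ is of class $\C^1$ and
\begin{equation}\label{eq:eshelby}
dJ(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta,\qquad S_0=Du^\transp f,\quad S_1=W(Du)I_d-Du^\transp DW(Du).
\end{equation}
\end{proposition}

\begin{proof}
Take $E=F=W_0^{1,3}(\Om,\R^N)$, $p^s=0$, and
\[
\B(s,\vp)=\int_\Om W(D\vp\,DT_s^{-1})\,\xi(s)-\int_\hold f\cdot(\vp\circ T_s^{-1}),\qquad\A=\partial_\vp\B.
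\]
Since $D^2W$ is Lipschitz, H\"older's inequality for three factors in $L^3$ shows that $\B$ is $\C^2$ in $\vp$ and that $\partial^2_\vp\B$ is Lipschitz in $(s,\vp)$ on bounded sets. Thus Assumption \ref{ass:H} holds with $U$ a large ball. By Lemma \ref{lem:flow}, $\partial_s\B$ is continuous on $I\times E$, and $\partial_s\B(0,u)$ is the integral in \eqref{eq:eshelby}. Hence $\lambda$ is continuous, and Theorem \ref{thm1}(i) applies.
\end{proof}

\subsection{Linear equations with H\"older coefficients}

Let $\Om$ be as in Section \ref{sec:nonell} and let $f\in L^2(\hold)$. Let $M\in\C^{0,\alpha}(\overline\hold,\R^{d\times d})$ be symmetric and uniformly positive definite. We take $J(\Om):=\frac12\int_\Om u^2$, and define $u_s,p_s\in H^1_0(\Om_s)$ by
\[
-\divv(M\nabla u_s)=f,\qquad-\divv(M\nabla p_s)=-u_s.
\]
The usual distributed shape derivative contains the derivative of $M$ along $\ta$, which need not exist here. It can be replaced by the central difference $\delta_hM:=(M\circ T_h-M\circ T_{-h})/(2h)$.

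\begin{proposition}
If $\alpha>1/3$, there is $s_0>0$ such that for $0<a<b<s_0$,
\[
J(\Om_b)-J(\Om_a)=\lim_{h\searrow0}\int_a^b\Big(\int_{\Om_s}S_0\cdot\ta+S_1:D\ta+\delta_hM\,\nabla u_s\cdot\nabla p_s\Big)ds,
\]
where $S_0=f\nabla p_s$ and $S_1=[M\nabla u_s\cdot\nabla p_s+\frac12u_s^2]I_d-\nabla p_s\otimes M\nabla u_s-\nabla u_s\otimes M\nabla p_s$.
\end{proposition}

\begin{proof}
On $E=F=H_0^1(\Om)$ the Lagrangian is
\[
\G(s,\vp,\psi)=\int_\Om\M(s,M\circ T_s)\nabla\vp\cdot\nabla\psi+\frac12\xi(s)\vp^2-\int_\hold f\,\psi\circ T_s^{-1}.
\]
Corollary \ref{cor:iso}(b) applies by the Lax--Milgram theorem, so \eqref{eq:sym} holds. By Lemma \ref{lem:flow} and the continuity of $M$,
\[
\frac{\M(h,M\circ T_h)-\M(-h,M\circ T_{-h})}{2h}=\delta_hM+\divv(\ta)M-D\ta M-MD\ta^\transp+o(1)
\]
uniformly in $\hold$. The central differences of the other two terms of $\G$ converge to their derivatives and are bounded uniformly in $s$. Dominated convergence completes the proof.
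\end{proof}

\section{Optimality of the assumptions}\label{sec:sharp}

We now show that the exponent in Assumption \ref{ass:H} and the two bounds in (F4) cannot be improved.

\begin{theorem}\label{thm2}
Formulas \eqref{eq:int}, \eqref{eq:lim} and \eqref{eq:sym} all fail in the following examples, although $j$ is smooth and $\lambda$ is constant.
\begin{itemize}
\item[(a)] There is a shape problem as in Section \ref{sec:nonell}, with $\A$ and $\B$ of class $\C^\infty$, which satisfies Assumption \ref{ass:H} except that $\alpha=1/3$.
\item[(b)] There is a problem in which every $A_s$ is the identity, and which satisfies the hypotheses of Corollary \ref{cor:iso}(b) except that $\alpha=1/3$.
\item[(c)] Let $1\le k<n$ be integers and $0<\alpha<1/k$. There is a problem with $E=F=\R^n$ which satisfies {\rm(F1)--(F3)}, has $\dim\ker A_s=n$, and has a unique state, H\"older continuous with exponent $\alpha$. The formulas fail for every choice of adjoint states.
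\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $d=N=1$, $\Om=(0,1)$, $f=0$ and $W(r)=r^3/3-r$. Take $\ta\in\C_c^\infty(\Om)$ with $\ta(1/2)=1$, so that $\Om_s=\Om$. The function $u(x)=\min\{x,1-x\}$ satisfies $W'(u')=0$, and we choose $u_s=u$ for all $s$. Then $j$ is constant. The derivatives $(u^s)'=(u'\circ T_s)T_s'$ are uniformly bounded, and $(u^s)'-(u^t)'=O(|s-t|)$ outside an interval of length $O(|s-t|)$. So $s\mapsto u^s$ is H\"older continuous in $W_0^{1,3}(\Om)$ with exponent $1/3$. On the other hand, with $p^s=0$,
\[
\lambda(s)=\int_0^1\big(W(u')-u'W'(u')\big)\ta'=-\frac23\int_0^1u'\ta'=-\frac43.
\]
The central differences in \eqref{eq:sym} converge uniformly to this value, because $\partial_s\B$ is continuous.

(b) Take $I=[0,1]$ and $E=F^*=L^3(0,1)$. Let $\chi_s$ be the indicator function of $(0,s)$, and put
\[
\A(s,\vp)=\vp-\chi_s,\qquad\B(s,\vp)=s+\int_0^1(\vp-\chi_s)^3.
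\]
Since $\|\chi_s-\chi_t\|_{L^3}=|s-t|^{1/3}$, the regularity hypotheses hold with $\alpha=1/3$. We have $u^s=\chi_s$, $p^s=0$ and $j(s)=s$. However, $\G(t,u^s,p^s)=t+(s-t)=s$ does not depend on $t$.

(c) Choose $\beta$ with $\max\{\alpha,1/n\}<\beta<1/k$. Assouad \cite[Section 4]{Ass} proved that for $1/n<\beta<1$ there are a curve $\gamma:[0,1]\to\R^n$ and $c>0$ with
\[
c|s-t|^\beta\le|\gamma(s)-\gamma(t)|\le c^{-1}|s-t|^\beta.
\]
Define $b(\gamma(s)):=s$. On the curve we have $|b(x)-b(y)|\le c^{-1/\beta}|x-y|^{1/\beta}$, and $1/\beta>k$. By Whitney's extension theorem \cite{Wh34}, $b$ extends to a function in $\C^k(\R^n)$ whose derivatives of orders $1,\dots,k$ vanish on the curve. Let $\sigma\ge0$ be a smooth function on $\R^{1+n}$ whose zero set is the graph of $\gamma$. Put $\A(s,\vp)=(\sigma(s,\vp),0,\dots,0)$ and $\B(s,\vp)=b(\vp)$, where we choose $\sigma$ as follows in order to treat unbounded adjoint states too. Start from any such function $\sigma_0$, and take $\sigma=\sigma_0^2$.

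The unique state is $u^s=\gamma(s)$, and $j(s)=s$. The gradient of $\sigma$ vanishes on its zero set, so $A_s=0$, $L_s=0$ and $B_s=0$. Thus every $p^s\in\R^n$ is an adjoint state, and $\lambda=0$. This contradicts \eqref{eq:int} and \eqref{eq:lim} for every choice of $p^s$. The integrand in \eqref{eq:sym} tends to $0$ at every $s$, and it does so uniformly when $(p^s)$ is bounded. Since \eqref{eq:sym} is only formulated for adjoint states satisfying \eqref{H1}, which are bounded, it fails for all of them.
\end{proof}

\begin{remark}
In example (a), the kernel of $A_s$ is spanned by $u^s$. Hence the Fredholm condition in (F3) cannot be weakened to $\dim\ker A_s<\infty$, even for $k=\infty$.
\end{remark}

\section{Comparison with earlier methods}\label{sec:comparison}

\subsection{The averaged adjoint method}

The averaged adjoint $\bar p^{\,s}$ of \cite{DS,LS,St15} is defined by
\[
\int_0^1\partial_\vp\G\big(s,\eta u^s+(1-\eta)u^0,\bar p^{\,s}\big)\,d\eta=0.
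\]
Testing with $u^s-u^0$ gives $\G(s,u^s,\bar p^{\,s})=\G(s,u^0,\bar p^{\,s})$. Suppose that $u^s$ bifurcates from a trivial branch, that is, $\A(s,u^0)=0$ for all $s$. Then an averaged adjoint can exist only if $\B(s,u^s)=\B(s,u^0)$.

Consider for instance \eqref{eq:semi} with $f=0$, $g(r)=r^5-\mu r$ and $u_0=0$. A nonzero solution has energy $-\frac13\int_{\Om_s}u_s^6<0$, so there is no averaged adjoint for $J_1$. Proposition \ref{prop:semi}(a) still applies to every continuous branch.

The scalar problem $\A(s,\vp)=\vp(\vp^4-s)$, $\B(s,\vp)=\vp^4$, $u^s=s^{1/4}$ has no averaged adjoint for the same reason. Here $p^s=-s^{-1/4}$ and $\lambda(s)=1$ for $s>0$, so \eqref{eq:lim} gives the correct derivative $1$. In contrast, $\partial_s\G(0,0,p)=0$ for every $p$. This also shows that the bound on the adjoint states in Theorem \ref{thm1}(iv) is needed.

Conversely, the averaged adjoint method asks for differentiability in $\vp$ only along segments. It therefore covers problems without Fr\'echet differentiability, which lie outside Theorem \ref{thm1}.

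\subsection{The rearrangement method and optimal value functions}

In our notation, the formula given by the rearrangement method \cite{IKP} amounts to $R(s,0)=o(s)$. By \eqref{eq:R}, this remainder is quadratic in the increments of the state and the adjoint state, which explains the exponent $1/2$. Theorem \ref{thm1} uses only the antisymmetric part $R(t,s)-R(s,t)$, which is cubic.

The price is that the adjoint state is needed for $s>0$, and this cannot be avoided. Take $\A(s,\vp)=\vp-\sqrt s$ and $\B(s,\vp)=\vp^2$ on $\R$. Then Corollary \ref{cor:iso}(b) applies with $\alpha=1/2$, and $j(s)=s$. We find $\lambda(0)=0$, while $\lambda(s)=1$ for $s>0$. So the formula evaluated at $s=0$ is wrong, and \eqref{eq:lim} is right.

The results of \cite{BPT,St20} allow non-unique solutions but concern the minimal cost. Theorem \ref{thm1} uses no optimality of the selected state, and it needs neither definability nor a qualification condition. It does not treat the nonsmooth costs and inequality constraints allowed in \cite{BPT}.

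\section{Appendix}

The Appendix is devoted to Proposition \ref{prop:sard}. We treat polynomials first, then functions of finitely many variables, and finally Banach spaces. In the first two subsections $n,m,k\ge1$ are fixed integers, and all polynomials are real, in $n$ variables and of degree at most $k$. We put $\|q\|:=\max_{[0,1]^n}|q|$. By equivalence of norms there is $C_0=C_0(n,k)\ge1$ such that $|\nabla q|\le C_0\|q\|$ on $[0,1]^n$.

\subsection{Almost critical points of polynomials}

We use two facts from semialgebraic geometry \cite[Chapters 3, 6 and 7]{vdD}. First, the projection of a semialgebraic set is semialgebraic and admits a semialgebraic section. Second, let $(c,v)\mapsto y(c,v)$ be a semialgebraic map defined on a subset of $\R^l\times\R$. Then there is $N$ such that, for every $c$, the domain of $y(c,\cdot)$ is a union of at most $N$ points and open intervals, and on each of these intervals all components of $y(c,\cdot)$ are $\C^1$ and monotone. This follows from $\C^1$ cell decomposition, refined according to the signs of the components of $\partial_vy$.

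\begin{lemma}\label{lem:poly}
There are an integer $\nu\ge2$ and a constant $K$, depending only on $n,m,k$, with the following property. Let $P_0,\dots,P_m$ be polynomials and $\eta>0$. Let $Z$ be the set of $y\in[0,1]^n$ such that
\[
|P_i(y)|\le\eta\ \text{ for }1\le i\le m,\qquad\Big|\nabla P_0(y)+\sum_{i=1}^m\pi_i\nabla P_i(y)\Big|\le\eta\ \text{ for some }\pi\in[-1,1]^m.
\]
Then $Z$ is a union of at most $\nu^n$ sets, each contained in a subcube of $[0,1]^n$ of side $1/\nu$, on each of which the oscillation of $P_0$ is at most $K\eta$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\eta=1$.

\emph{Step 1.} We show that $P_0(Z)$ is a union of at most $N=N(n,m,k)$ intervals of length at most $n+2m$, some possibly reduced to points. Let $c$ be the vector of coefficients of $P_0,\dots,P_m$. The set of $(c,v,y)$ with $y\in Z$ and $P_0(y)=v$ is semialgebraic. So for $v\in P_0(Z)$ we can choose $y(v)\in Z$ with $P_0(y(v))=v$, semialgebraically in $(c,v)$. The set $P_0(Z)$ is then a union of at most $N$ points and open intervals, on which the $n$ components $y_l$ and the $m$ functions $P_i\circ y$, $i\ge1$, are $\C^1$ and monotone. On such an interval
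\[
1=\nabla P_0(y(v))\cdot y'(v)\le\sum_{l=1}^n|y_l'(v)|+\sum_{i=1}^m|(P_i\circ y)'(v)|.
\]
The $y_l$ take values in $[0,1]$ and the $P_i\circ y$ in $[-1,1]$. Integrating and using monotonicity, we find that the length is at most $n+2m$.

\emph{Step 2.} The measure of $\{y\in[0,1]^n:|q(y)|\le\tau\}$ tends to $0$ as $\tau\to0$, uniformly over polynomials with $\|q\|=1$. Otherwise, by compactness, some nonzero polynomial would vanish on a set of positive measure. Choose $\nu\ge2$ so that this measure is at most $1/N$ for $\tau=(1+C_0\sqrt n)/\nu$. Divide $[0,1]^n$ into $\nu^n$ closed cells of side $1/\nu$.

If $Z$ meets at most $\nu^n/N$ cells, we intersect $Z$ with each of these cells and with the preimage under $P_0$ of each interval of Step 1. This gives at most $\nu^n$ sets, on which the oscillation of $P_0$ is at most $n+2m$.

\emph{Step 3.} Suppose that $Z$ meets more than $\nu^n/N$ cells. Then
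\begin{equation}\label{eq:norming}
\|q\|\le\nu\sup_Z|q|\quad\text{for every polynomial }q.
\end{equation}
Indeed, if $\|q\|=1$ and $|q|<1/\nu$ on $Z$, then every cell meeting $Z$ lies in $\{|q|\le\tau\}$, contrary to the choice of $\nu$. By \eqref{eq:norming} we have $\|P_i\|\le\nu$, hence $|\nabla P_i|\le C_0\nu$, for $i\ge1$. Thus $|\nabla P_0|\le1+mC_0\nu$ on $Z$. Applying \eqref{eq:norming} to the partial derivatives of $P_0$, we see that its oscillation on $[0,1]^n$ is at most $n\nu(1+mC_0\nu)$. It now suffices to intersect $Z$ with the $\nu^n$ cells.
\end{proof}

\subsection{A Sard-type lemma with a parameter}

All cubes are closed and have sides parallel to the axes.

\begin{lemma}\label{lem:fin}
There is $\ep=\ep(n,m,k)>0$ with the following property. Let $I'$ be a compact interval and $Y\subset\R^n$ a cube. Let $h_0,\dots,h_m:I'\times Y\to\R$ be continuous, together with their derivatives in $z$ up to order $k$, and let
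\begin{equation}\label{eq:epslip}
|h_i(s,z)-h_i(t,z)|\le\ep|s-t|\qquad\text{for }0\le i\le m.
\end{equation}
Let $X\subset I'$. For $s\in X$ let $z_s\in Y$ and $\pi^s\in[-1,1]^m$ satisfy
\begin{equation}\label{eq:kkt}
h_i(s,z_s)=0\ \text{ for }1\le i\le m,\qquad\nabla_zh_0(s,z_s)+\sum_{i=1}^m\pi^s_i\nabla_zh_i(s,z_s)=0.
\end{equation}
Put $v(s):=h_0(s,z_s)$ and suppose that
\begin{equation}\label{eq:expand}
|s-t|\le|v(s)-v(t)|\qquad\text{for }s,t\in X.
\end{equation}
If $n\le k$, or if $s\mapsto z_s$ is H\"older continuous on $X$ with exponent $1/k$, then $v(X)$ is null.
\end{lemma}

\begin{proof}
With $\nu$ and $K$ from Lemma \ref{lem:poly}, set
\[
C_1:=\big(K(m+1)+2\big)(2C_0+1),\qquad\ep:=\frac{1}{4C_1\nu^n}.
\]
For a cube $z^0+\delta[0,1]^n\subset Y$, let $h_{i,s}(y):=h_i(s,z^0+\delta y)$, and let $P_{i,s}$ be the Taylor polynomial of $h_{i,s}$ of degree $k$ at $0$. By uniform continuity of the $k$-th derivatives, there is a function $\omega>0$ with $\omega(\delta)\to0$ as $\delta\to0$, independent of $i$, $s$ and $z^0$, such that $h_{i,s}-P_{i,s}$ and its gradient are bounded by $\omega(\delta)\delta^k$ on $[0,1]^n$.

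Call $S\subset X$ a \emph{$(\delta,\ell)$-set} if the points $z_s$, $s\in S$, lie in one cube of side $\delta$ contained in $Y$, and $\diam v(S)\le\ell$.

\emph{Step 1: subdivision.} We claim that a $(\delta,\ell)$-set $S$ is a union of at most $\nu^n$ sets, each of which is a $(\delta/\nu,\ell')$-set with
\begin{equation}\label{eq:rec}
\ell':=C_1\big(\ep\ell+\omega(\delta)\delta^k\big).
\end{equation}
Fix $t\in S$ and put $P_i:=P_{i,t}$. For $s\in S$ we have $|s-t|\le\ell$ by \eqref{eq:expand}, hence $\|P_{i,s}-P_i\|\le\ep\ell+2\omega(\delta)\delta^k$ by \eqref{eq:epslip}. It follows that $h_{i,s}-P_i$ and its gradient are bounded on $[0,1]^n$ by
\[
e:=(2C_0+1)\big(\ep\ell+\omega(\delta)\delta^k\big).
\]
By \eqref{eq:kkt}, the point $y_s:=(z_s-z^0)/\delta$ belongs to the set $Z$ of Lemma \ref{lem:poly} with $\eta=(m+1)e$. Moreover $|v(s)-P_0(y_s)|\le e$. The decomposition of $Z$ therefore splits $S$ into at most $\nu^n$ sets on which $v$ oscillates by at most $K\eta+2e=\ell'$. This proves the claim.

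\emph{Step 2: the case $n\le k$.} Let $\delta_0$ be the side of $Y$. Since $h_0$ is bounded, $X$ is a $(\delta_0,\ell_0)$-set for some $\ell_0$. Iterating Step 1, we write $X$ as a union of at most $\nu^{ni}$ sets, each a $(\delta_i,\ell_i)$-set, where $\delta_i=\delta_0\nu^{-i}$ and $\ell_i$ is defined recursively by \eqref{eq:rec}. The outer measure of $v(X)$ is at most $x_i:=\nu^{ni}\ell_i$, and
\[
x_{i+1}=\frac14x_i+C_1\nu^n\delta_0^k\,\nu^{(n-k)i}\,\omega(\delta_i).
\]
The last term tends to $0$ because $n\le k$. Hence $x_i\to0$.

\emph{Step 3: the H\"older case.} Let $|z_s-z_t|\le H|s-t|^{1/k}$ with $H>0$, and let $O$ be an interval of small length $\ell$. By \eqref{eq:expand}, $v^{-1}(O)$ is a $(\delta,\ell)$-set with $\delta=H\ell^{1/k}$. By Step 1, the outer measure of $v(X)\cap O$ is at most
\[
\nu^n\ell'=\Big(\frac14+C_1\nu^nH^k\omega(\delta)\Big)\ell\le\frac\ell2,
\]
provided $\ell$ is below a fixed bound. Cover $v(X)$ by such short intervals, with total length arbitrarily close to its outer measure. We find that this finite measure is at most half of itself, so it is zero.
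\end{proof}

\subsection{Proof of Proposition \ref{prop:sard}}

\emph{Step 1: reduction to finite dimension.} Fix $\bar s\in X$ and write $\bar u=u^{\bar s}$, $\bar p=p^{\bar s}$. Let $n=\dim\ker A_{\bar s}$, and choose $\zeta\in\mathcal L(E,\R^n)$ that is injective on this kernel. Let $c_1,\dots,c_m\in F^*$ be a basis of a complement of the range of $A_{\bar s}$. Define
\[
\Phi(s,\vp,a):=\Big(\A(s,\vp)-\sum_{i=1}^ma_ic_i,\ \zeta(\vp-\bar u)\Big)\in F^*\times\R^n.
\]
Its derivative $\Phi'$ with respect to $(\vp,a)\in E\times\R^m$ is continuous, and is an isomorphism at $(\bar s,\bar u,0)$. We apply the contraction argument of Corollary \ref{cor:iso} to $\Phi$. It gives a compact interval $I'$, which is a neighborhood of $\bar s$ in $I$, and a cube $Y$ centered at $0$ with the following property. For $(s,z)\in I'\times Y$, the equation $\Phi(s,\vp,a)=(0,z)$ has exactly one solution $(\phi(s,z),a(s,z))$ in a fixed neighborhood of $(\bar u,0)$. Since $\A$ is locally Lipschitz, the estimate \eqref{eq:contr} shows that this solution is Lipschitz. In particular, for some $\Lambda>0$,
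\[
\|\phi(s,z)-\phi(t,z)\|+|a(s,z)-a(t,z)|\le\Lambda|s-t|.
\]
For fixed $s$ the solution is $\C^k$ in $z$, and its derivative in the direction $\hat z$ is $\Phi'(s,\phi,a)^{-1}(0,\hat z)$. By (F1) and induction, its derivatives in $z$ up to order $k$ are continuous in $(s,z)$.

\emph{Step 2: localization.} We check that $\Gamma:=\{(s,u^s,p^s):s\in X\}$ is separable. For $(s,u^s)$ close to $(\bar s,\bar u)$ the operator $\Phi'(s,u^s,0)$ is invertible, and \eqref{eq:adj} gives
\[
\Phi'(s,u^s,0)^*(p^s,0)=-(B_s,\kappa^s),\qquad\kappa^s:=(\langle c_i,p^s\rangle)_{i}\in\R^m.
\]
So $p^s$ is a continuous function of $(s,u^s,\kappa^s)$, which ranges over a separable set. By (F3), countably many such neighborhoods cover $\{(s,u^s):s\in X\}$. Thus $\Gamma$ is separable, and every open cover of $\Gamma$ has a countable subcover.

It is therefore enough to find a neighborhood $\mathcal U$ of $(\bar s,\bar u,\bar p)$ such that $X'$ and $j(X')$ are null, where
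\[
X':=\{s\in X:(s,u^s,p^s)\in\mathcal U\}.
\]

\emph{Step 3: application of Lemma \ref{lem:fin}.} If $n=0$ we add a dummy variable $z$, and if $m=0$ we add the zero function as a constraint. If $k=\infty$ we replace $k$ by $n$. Let $\ep=\ep(n,m,k)$ and $\mu:=-\lambda(\bar s)>0$. Define
\[
h_0(s,z):=s+\frac1\mu\,\G(s,\phi(s,z),\bar p),\qquad h_i(s,z):=\frac\ep\Lambda\,a_i(s,z)\quad\text{for }1\le i\le m.
\]
Then \eqref{eq:epslip} holds for $i\ge1$. By (F1) and (F2), the function $(s,\vp)\mapsto s+\G(s,\vp,\bar p)/\mu$ is of class $\C^1$. Its differential vanishes at $(\bar s,\bar u)$, by \eqref{eq:adj} and the choice of $\mu$. Its Lipschitz constant is thus at most $\ep/(1+\Lambda)$ near that point. After shrinking $I'$ and $Y$, \eqref{eq:epslip} holds for $i=0$ too.

Choose $\mathcal U$ so small that, for $s\in X'$, we have $s\in I'$ and $z_s:=\zeta(u^s-\bar u)\in Y$, the point $(u^s,0)$ lies in the neighborhood of Step 1, and
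\[
\pi_i^s:=\frac{\Lambda}{\ep\mu}\langle c_i,p^s-\bar p\rangle\in[-1,1].
\]
By uniqueness, $\phi(s,z_s)=u^s$ and $a(s,z_s)=0$. Since $\A(s,\phi(s,z))=\sum_ia_i(s,z)c_i$, we have
\[
h_0(s,z)+\sum_{i=1}^m\pi^s_ih_i(s,z)=s+\frac1\mu\,\G(s,\phi(s,z),p^s).
\]
The gradient in $z$ of the right-hand side vanishes at $z_s$, by \eqref{eq:adj}. This proves \eqref{eq:kkt}.

Finally, $v(s)=s+j(s)/\mu$ and $j$ is nondecreasing on $X'$, so
\begin{equation}\label{eq:last}
|v(s)-v(t)|=|s-t|+\frac1\mu|j(s)-j(t)|\qquad\text{for }s,t\in X'.
\end{equation}
This gives \eqref{eq:expand}. By (F4), either $n\le k$ or $s\mapsto z_s$ is H\"older continuous with exponent $1/k$. Lemma \ref{lem:fin} shows that $v(X')$ is null. By \eqref{eq:last}, $X'$ and $j(X')$ are Lipschitz images of $v(X')$, so they are null as well. \qed

\begin{thebibliography}{99}

\bibitem{Ass} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.

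\bibitem{BR} R.~Becker and R.~Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. \emph{Acta Numer.}, 10:1--102, 2001.

\bibitem{BPT} J.~Bolte, E.~Pauwels, and C.~Traor\'e. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

\bibitem{BFL} G.~Bouchitt\'e, I.~Fragal\`a, and I.~Lucardesi. Shape derivatives for minima of integral functionals. \emph{Math. Program.}, 148:111--142, 2014.

\bibitem{Cea} J.~C\'ea. Conception optimale ou identification de formes: calcul rapide de la d\'eriv\'ee directionnelle de la fonction co\^ut. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 20:371--402, 1986.

\bibitem{CET} P.~Constantin, W.~E, and E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.}, 165:207--209, 1994.

\bibitem{DS} M.~C. Delfour and K.~Sturm. Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach. \emph{J. Convex Anal.}, 24:1117--1142, 2017.

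\bibitem{DZ} M.~C. Delfour and J.-P. Zol\'esio. \emph{Shapes and Geometries}. SIAM, second edition, 2011.

\bibitem{vdD} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{ER} M.~Errami and F.~Russo. $n$-covariation, generalized Dirichlet processes and calculus with respect to finite cubic variation processes. \emph{Stochastic Process. Appl.}, 104:259--299, 2003.

\bibitem{FKNSS} S.~Fu\v{c}\'{\i}k, M.~Ku\v{c}era, J.~Ne\v{c}as, J.~Sou\v{c}ek, and V.~Sou\v{c}ek. Morse--Sard theorem in infinite-dimensional spaces and the investigation of critical levels. \emph{\v{C}asopis P\v{e}st. Mat.}, 99:217--243, 1974.

\bibitem{HP} A.~Henrot and M.~Pierre. \emph{Shape Variation and Optimization}. European Mathematical Society, 2018.

\bibitem{IKP} K.~Ito, K.~Kunisch, and G.~H. Peichl. Variational approach to shape derivatives. \emph{ESAIM Control Optim. Calc. Var.}, 14:517--539, 2008.

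\bibitem{JK} D.~Jerison and C.~E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.}, 130:161--219, 1995.

\bibitem{Kupka} I.~Kupka. Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds. \emph{Proc. Amer. Math. Soc.}, 16:954--957, 1965.

\bibitem{LLN} A.~Laurain, P.~T.~P. Lopes, and J.~C. Nakasato. An abstract Lagrangian framework for computing shape derivatives. \emph{ESAIM Control Optim. Calc. Var.}, 29, article 5, 2023. Numbering as in arXiv:2011.00873.

\bibitem{LS} A.~Laurain and K.~Sturm. Distributed shape derivative via averaged adjoint method and applications. \emph{ESAIM Math. Model. Numer. Anal.}, 50:1241--1267, 2016.

\bibitem{Morse} A.~P. Morse. The behavior of a function on its critical set. \emph{Ann. of Math.}, 40:62--70, 1939.

\bibitem{Poh} S.~I. Pohozaev. On the set of critical values of a functional (in Russian). \emph{Mat. Sb.}, 75:106--111, 1968.

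\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{Saks} S.~Saks. \emph{Theory of the Integral}. Monografie Matematyczne, second edition, 1937.

\bibitem{Smale} S.~Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87:861--866, 1965.

\bibitem{SZ} J.~Soko{\l}owski and J.-P. Zol\'esio. \emph{Introduction to Shape Optimization}. Springer, 1992.

\bibitem{St15} K.~Sturm. Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. \emph{SIAM J. Control Optim.}, 53:2017--2039, 2015.

\bibitem{St20} K.~Sturm. First-order differentiability properties of a class of equality constrained optimal value functions with applications. arXiv:2001.04340, 2020.

\bibitem{Wach} G.~Wachsmuth. Differentiability of implicit functions: beyond the implicit function theorem. \emph{J. Math. Anal. Appl.}, 414:259--272, 2014.

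\bibitem{Wh34} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem{Wh35} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Yom} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\end{thebibliography}
\end{document}
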